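# The Exact Expressivity Threshold of Spectral Higher-Order Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral higher-order neural networks (SHONNs) keep a random interaction tensor frozen and train a much smaller set of eigenvalues. They are universal, and experiments suggest that freezing costs no expressivity once the hidden layers are wide enough. We determine how wide. Take a triadic SHONN with $n\ge4$ inputs, $m$ outputs, $L\ge3$ layers and hidden width $N$, and train only the $N(N+1)/2$ pair eigenvalues of its last layer. Almost surely, it represents every polynomial map of degree at most $2^L$ if and only if
$$\frac{N(N+1)}2\ \ge\ m\binom{n+2^L}{n}.$$
No fully trained network of the same depth represents more. With tapered layers, the total number of neurons is within a factor $1+O(n^{-2})$ of the minimum over all SHONNs, for fixed $m$. The analogous exact threshold holds for interactions of every order, at sufficiently large depth. The proofs rest on a maximal rank theorem for products of generic polynomials in any number of variables. In particular, a general projection of the degree-$d$ Veronese variety of dimension $n$ to $\mathbb P^{N-1}$ has maximal rank whenever $d$ is large and $N\ge(\ln d)^{3n+2}$.

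## 1 Introduction

In a higher-order neural network, each neuron receives products of the signals in the previous layer [1]. The main obstacle to using such networks is their size. Products of two signals, called triadic interactions, already require about $N^3/2$ weights between layers of width $N$. Peri, Carletti, Fanelli and Febbe [2] addressed this by extending the spectral parametrization of [3]. Their SHONNs freeze a tensor of eigenvector entries at initialization and train $O(N^2)$ parameters per layer.

They proved that SHONNs represent every polynomial. Their construction adds one monomial at a time. For degree $D$ in $n$ variables, its width and its depth are both of the order of the number of monomials, $p_D=\binom{n+D}{n}$. Later experiments on parity tasks [4] point to a sharper picture. With enough hidden neurons, the only limit on expressivity appears to be the degree $2^L$ allowed by the depth, and freezing the eigenvectors appears to be harmless. This leaves open how many neurons are enough, and whether the parameters saved in each layer have to be paid back in width.

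For other polynomial models, several answers are known. The Alexander–Hirschowitz theorem [5] gives the exact width, about $p_D/(n+1)$, at which a shallow network with a power activation represents a general complex polynomial. For deep networks with power activations, Kileel, Trager and Bruna [6] give sufficient widths, and Finkel et al. [7] compute the dimension of the function space for high activation degrees and for equal widths. In arithmetic complexity, a general polynomial needs at least of the order of $\sqrt{p_D}$ multiplications [8, 9], and Lovett [10] attains $(nD)^{O(1)}\sqrt{p_D}$ with specially chosen monomials. These results suggest a square-root law. They do not give a threshold, and they do not apply to a tensor that is fixed at random.

In this work we find the exact threshold. The hidden neurons of a frozen SHONN behave like generic polynomials, and the eigenvalues of the next layer weight their products. The problem therefore becomes one of counting the linear relations among products of generic polynomials. In one variable, this is the maximal rank problem for rational curves, solved by Hirschowitz [11] and by Ballico and Ellia [12], who also studied surfaces [13]. Boij and Conca [14] posed it in any number of variables, as an analogue of Fröberg's conjecture for subalgebras. They showed that the naive count can be wrong. We prove that it is right for products of two polynomials as soon as the degree and the number of variables are at least four, and for products of any order once the degree is large. To our knowledge both statements are new.

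Section 2 presents the results and Section 3 discusses their scope. The proofs are in Section 4, with two elementary computations left to the appendices.

## 2 Results

### 2.1 Spectral Layers of Arbitrary Order

For a multiset $I$ of indices, write $x_I=\prod_{i\in I}x_i$. A *spectral layer of degree $k$* is the map
$$y_a=b_a+\sum_iw_{ai}x_i+\sum_{2\le|I|\le k}\big(\lambda^{\rm(in)}_I-\lambda^{\rm(out)}_a\big)\,\phi_{aI}\,x_I.\tag{1}$$
The $\lambda$'s are the eigenvalues and the $\phi_{aI}$ are the frozen eigenvector entries. The case $k=2$ is the triadic layer of [2]. Larger $k$ applies the same parametrization to the longer expansion of [1].

A network of depth $L$ is a composition of $L$ such layers, with no activation function. It has $n$ inputs, $m$ outputs and hidden widths $N_1,\dots,N_{L-1}$. Let $\mathcal P_d$ be the space of polynomials of degree at most $d$ in $n$ variables, and put
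$$p_d=\dim\mathcal P_d=\binom{n+d}{n},\qquad D=k^L.$$
The network computes an element of $\mathcal P_D^m$. This remains true for any widths, even if every $\phi_{aI}$ is trained.

We call the network *random* if its affine weights and eigenvector entries are drawn from a joint probability density. The eigenvalues of the hidden layers may have any fixed values with $\lambda_I^{\rm(in)}\ne\lambda_a^{\rm(out)}$.

We train only the *readout eigenvalues*, namely the $\lambda_I^{\rm(in)}$ with $|I|=k$ in the last layer. Let $h_1,\dots,h_N$ be the polynomials computed by the last hidden layer, and let $\phi_I=(\phi_{aI})_a\in\mathbb R^m$ be the eigenvector entries of the last layer. The reachable maps form an affine space
$$\mathcal H=F_0+\operatorname{span}\{\,h_I\,\phi_I:\ |I|=k\,\}\ \subseteq\ \mathcal P_D^m,\tag{2}$$
where $F_0$ collects the untrained terms. We say that the network is *fully expressive* if $\mathcal H=\mathcal P_D^m$.

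### 2.2 The Threshold

There are $\binom{N+k-1}{k}$ readout eigenvalues, and $\mathcal P_D^m$ has dimension $mp_D$. Full expressivity is therefore impossible unless the first number is at least the second. Our main result is that nothing more is needed.

**Theorem 2.1.** *Assume either that*

*(i) $k=2$, $n\ge4$ and $L\ge3$, or that*

*(ii) $k\ge2$ and $n\ge1$ are arbitrary, and $L$ is at least a constant $L_0(n,k)$.*

*Let $m\ge1$, and let all hidden layers have width $N$. A random network is almost surely fully expressive if*
$$\binom{N+k-1}{k}\ \ge\ m\,p_D,\tag{3}$$
*and it is never fully expressive otherwise.*

Once (3) holds, the frozen network has the same hypothesis space as a fully trained network of the same depth and unlimited width. One can also select exactly $mp_D$ readout eigenvalues that reach the whole space. No polynomial parametrization of $\mathcal P_D^m$ uses fewer.

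The output is affine in the readout eigenvalues. For any convex loss, training them is thus a convex problem. Under (3), its infimum equals the infimum over all polynomial maps of degree at most $D$. In this range, the degree is provably the only limit on what training can achieve, as the experiments of [4] suggested.

### 2.3 The Smallest Fully Expressive Networks

The earlier hidden layers can be much narrower than the last one. After tapering them, neither extra depth nor training the hidden layers can save more than a vanishing fraction of the neurons. Define the *size* of a network as its total number of neurons, including inputs and outputs.

**Theorem 2.2.** *Let $k=2$, $n\ge4$, $L\ge3$ and $D=2^L$.*

*(a) There are widths for which a random network of depth $L$ is almost surely fully expressive and has size at most*
$$\sqrt{2mp_D}+\frac{8\sqrt{p_D}}{(1+n/8)^2}+m+1.$$

*(b) Fix a triadic architecture of any depth and widths, with any frozen $\phi$, and train all its affine weights and all its eigenvalues. If it approximates every element of $\mathcal P_D^m$ arbitrarily well on $[0,1]^n$, its size is at least $\sqrt{2mp_D}-3$.*

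*(c) A multilayer perceptron architecture with the same property, and with a piecewise polynomial activation having finitely many pieces, has size at least $2\sqrt{mp_D}-2$.*

For fixed $m$, the smallest SHONN that expresses $\mathcal P_D^m$ therefore has $(1+O(n^{-2}))\sqrt{2mp_D}$ neurons, uniformly in $L$. For large $n$ it is smaller than every ReLU perceptron that does the same.

As an example, take $n=10$, $m=1$ and $D=16$, so that $p_D=5{,}311{,}735$. Three random hidden layers of widths $66$, $296$ and $3259$ give a fully expressive network. With $3258$ neurons in the last of them, it is not fully expressive.

### 2.4 Products of Generic Polynomials

Let $R=R(n,d,k,N)$ be the largest possible dimension of
$$\operatorname{span}\{g_I:\ |I|=k\}\subseteq\mathcal P_{kd},\qquad g_1,\dots,g_N\in\mathcal P_d.$$
This is the generic rank of a matrix whose entries are integer polynomials in the coefficients of the $g_i$. It is the same over $\mathbb R$ and over $\mathbb C$, and almost every tuple attains it. We say that *maximal rank* holds if
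$$R=\min\left\{\binom{N+k-1}{k},\ p_{kd}\right\},$$
that is, if the products are either linearly independent or span $\mathcal P_{kd}$.

Maximal rank can fail. For $n=3$, $d=k=2$ and $N=8$, the $36$ products span only $34$ of the $35$ available dimensions [14]. The same example shows that Theorem 2.1 is false for $n=3$ and $L=2$.

**Theorem 2.3.** *Maximal rank holds in each of the following cases:*

*(a) for $k=2$ and every $N$, if $n\ge4$ and $d\ge4$;*

*(b) for every $N$, if $d\ge d_0(n,k)$;*

*(c) for every $k$, if $d\ge d_0(n)$ and $N\ge(\ln d)^{3n+2}$.*

After homogenization, part (c) gives the whole Hilbert function of the algebra generated by $N$ generic forms of degree $d$ in $n+1$ variables. This is the statement about Veronese varieties in the abstract. For large $d$, it answers the question of [14] for all but polylogarithmically many of the $p_d$ possible values of $N$.

## 3 Discussion

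The spectral parametrization was introduced to reduce the number of trained weights. Our results show that, for the polynomial spaces selected by the depth, it wastes none of them. A random network becomes fully expressive at the first width where it has as many readout eigenvalues as the target space has dimensions. Interactions of degree $k$ then give a width of order $(mp_D)^{1/k}$. For comparison, a network with a linear readout from frozen features needs at least $p_D-1$ neurons in its last hidden layer, whatever those features are.

The results have limits. They concern exact representation, so they do not bound the condition number of the readout problem, which may be large near the threshold. They count neurons and trained parameters, and do not reduce the cost of storing or applying a frozen tensor. The necessity of (3) is for readout training. When all parameters are trained, the matching statement is the asymptotic one of Theorem 2.2.

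Two ranges remain open: triadic networks of depth two, and interactions with $k\ge3$ when $n$ is large compared with the degree. It would also be useful to know whether the threshold survives when the frozen tensors are sparse or have low rank.

## 4 Methods

Sections 4.1–4.3 prove two explicit criteria for maximal rank, Theorems 4.1 and 4.2. Appendix A deduces Theorem 2.3 from them. Section 4.4 returns to networks.

### 4.1 Counting Annihilating Functionals

In Sections 4.1–4.3 we work over $\mathbb C$. When convenient, we identify $\mathcal P_d$ with the forms of degree $d$ in $x_0,\dots,x_n$. Put
$$M=\binom{N+k-1}{k},\qquad M'=\binom{N+k-2}{k-1}=\frac{kM}{N+k-1}.$$

The products of a tuple fail to span exactly when some nonzero linear functional vanishes on all of them. We will show that functionals which do this for many tuples are rare.

For a form $T$ of degree $k$ on a finite-dimensional space $A$, define
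$$Z(T)=\{g\in A^N:\ T(s_1g_1+\dots+s_Ng_N)=0\ \text{ for all }s\in\mathbb C^N\},\qquad c(T)=\operatorname{codim}Z(T).$$
The set $Z(T)$ is a cone defined by $M$ equations, so $c(T)\le M$. We use two standard facts.

* **(F1)** A closed algebraic cone of codimension $b$ meets any linear subspace in a cone of codimension at most $b$ in that subspace. This holds because every component contains the origin. Hence restricting $T$ to a subspace cannot increase $c(T)$.
* **(F2)** The set $\{T:c(T)\le t\}$ is Zariski closed, by semicontinuity of the dimension of the projectivized cones $Z(T)$. Hence passing to a limit cannot increase $c$.

The invariant $c$ is a relative of the geometric rank of a tensor [15], which has the same two properties.

For $\psi\in\mathcal P_{kd}^*$, let $T_\psi(g)=\psi(g^k)$, a form on $\mathcal P_d$, and write $c(\psi)=c(T_\psi)$. A tuple lies in $Z(T_\psi)$ exactly when $\psi(g_I)=0$ for all $|I|=k$.

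**Lemma 4.1.** *Suppose that $\mathcal P_{kd}^*$ is a finite union of nonempty constructible sets $X_j$, with $c(\psi)\ge c_j$ on $X_j$. Then*
$$R\ \ge\ \min_j\,(c_j+\operatorname{codim}X_j).$$

*Proof.* Consider the variety of pairs $(g,\psi)$ with $g\in Z(T_\psi)$. Its fiber over each $g$ is a vector space of dimension at least $p_{kd}-R$. Its dimension is therefore at least $Np_d+p_{kd}-R$. Its part over $X_j$ has dimension at most $\dim X_j+Np_d-c_j$. Comparing the two bounds proves the claim. ∎

### 4.2 The Triadic Case

**Theorem 4.1.** *For $k=2$ and all $n,d\ge1$, maximal rank holds whenever $2N+1\le p_d$.*

Here $T_\psi$ is a quadratic form, so $c(\psi)$ depends only on its rank. To show that functionals of low rank are rare, we need a lower bound for the span $K^2$ of the pairwise products in an arbitrary subspace $K$.

**Lemma 4.2.** *Every subspace $K\subseteq\mathcal P_d$ satisfies*
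$$\frac{\dim K^2}{p_{2d}}\ \ge\ \left(\frac{\dim K}{p_d}\right)^2.$$

*Proof.* Identify $\mathcal P_j$ with the symmetric tensors in $(\mathbb C^{n+1})^{\otimes j}$, and let $\Pi_j$ be the orthogonal projection onto them. The product of $g,g'\in\mathcal P_d$ is then $\Pi_{2d}(g\otimes g')$. Let $z$ be uniform on the unit sphere of $\mathbb C^{n+1}$. Schur's lemma gives the standard identity (see [16])
$$\Pi_j=p_j\,\mathbb E\big[(zz^*)^{\otimes j}\big].$$

Let $\Pi_K$ be the orthogonal projection onto $K$, and set $f(z)=\langle z^{\otimes d},\Pi_Kz^{\otimes d}\rangle$. Then $\mathbb Ef=\dim K/p_d$. The operator $\Pi_{2d}(\Pi_K\otimes\Pi_K)\Pi_{2d}$ has range $K^2$ and eigenvalues in $[0,1]$. Its rank is at least its trace, so
$$\dim K^2\ \ge\ p_{2d}\,\mathbb E[f^2]\ \ge\ p_{2d}\,(\mathbb Ef)^2.\qquad∎$$

*Proof of Theorem 4.1.* Let $X_\rho$ be the set of $\psi$ for which $T_\psi$ has rank $\rho$, and put $\theta=(1-\rho/p_d)^2$. We claim that, whenever $X_\rho$ is nonempty,
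$$\operatorname{codim}X_\rho\ge\theta\,p_{2d},\qquad c(\psi)\ge(1-\theta)M\quad\text{on }X_\rho.\tag{4}$$
The sum of the two right-hand sides is at least $\min\{M,p_{2d}\}$. The theorem therefore follows from (4) and Lemma 4.1.

For the first inequality, take a curve $\psi_\tau$ in $X_\rho$ through a smooth point $\psi_0$. Let $K$ be the kernel of $T_{\psi_0}$, of dimension $p_d-\rho$. Since the rank is constant, each $g\in K$ extends to a curve $g_\tau$ with $\psi_\tau(g_\tau g')=0$ for all $g'\in\mathcal P_d$. Differentiating at $\tau=0$ and taking $g'\in K$ gives $\dot\psi_0(gg')=0$. Thus the tangent space of $X_\rho$ annihilates $K^2$, and Lemma 4.2 gives the bound.

For the second inequality, pass to the quotient by the kernel. A tuple lies in $Z(T_\psi)$ exactly when its image in $\mathbb C^\rho$ spans a totally isotropic subspace, of some dimension $j\le\min\{N,\rho/2\}$. Such subspaces form a variety of dimension $j(\rho-j)-\binom{j+1}2$. The corresponding tuples thus have codimension
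$$(N-j)(\rho-j)+\binom{j+1}{2}.$$
Replacing $j$ by $j+1$ changes this by $3j+2-N-\rho$, which is negative when $j+1\le\min\{N,\rho/2\}$. The largest admissible $j$ therefore determines $c(\psi)$.

If $\rho\ge2N$, we get $c(\psi)=M$. Otherwise, put $u=\lceil\rho/2\rceil$ and $v=N-u\ge0$. For either parity of $\rho$ we get $c(\psi)=uN-\binom u2=M-\binom{v+1}2$. Since $2v+1\le2N+1-\rho$ and $2N+1\le p_d$,
$$\frac{M-c(\psi)}{M}=\frac{(2v+1)^2-1}{(2N+1)^2-1}\le\left(\frac{2v+1}{2N+1}\right)^2\le\left(1-\frac{\rho}{2N+1}\right)^2\le\theta.$$
This proves (4). ∎

### 4.3 Interactions of Arbitrary Order

**Theorem 4.2.** *Let $k\ge2$, $N\ge3$ and $B=2(n+1)k^2$. Maximal rank holds whenever*
$$d\ge2kn(n+1)\qquad\text{and}\qquad\frac{N}{\ln N}\ \ge\ B^{n+1}\big(1+\ln(kd+1)\big)^{n-1}.\tag{5}$$

Forms of higher degree are not classified by a rank, so we proceed differently. We first reduce to the functionals that extract a single coefficient. We then bound $c$ for a diagonal form. Finally, we show that a coefficient functional degenerates to a large diagonal form, unless its monomial is close to a face of the simplex of exponents.

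For $\gamma\in\mathbb N^{n+1}$ with $|\gamma|=kd$, let $\psi_\gamma$ be the functional that extracts the coefficient of $x^\gamma$.

**Lemma 4.3.** *For every $t\ge0$,*
$$\dim\{\psi:\ c(\psi)\le t\}\ \le\ \#\{\gamma:\ c(\psi_\gamma)\le t\}.$$

*Proof.* Call these two sets $X$ and $\Gamma$. By (F2), $X$ is a closed cone. It is invariant under rescaling the variables $x_0,\dots,x_n$.

Suppose that $\dim X>\#\Gamma$. Then $X$ contains some $\psi\ne0$ with $\psi(x^\gamma)=0$ for all $\gamma\in\Gamma$. Choose integer weights for the variables that give distinct weights to all monomials of degree $kd$. Rescale the variables by the corresponding powers of $\tau$, normalize $\psi$, and let $\tau\to0$. The limit is $\psi_\gamma$ for some $\gamma$ with $\psi(x^\gamma)\ne0$. This limit lies in $X$, so $\gamma\in\Gamma$, a contradiction. ∎

**Lemma 4.4.** *The form $G_r=\sum_{a=1}^ry_a^{k-1}y_a'$ on $\mathbb C^{2r}$ satisfies*
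$$M-c(G_r)\ \le\ M\exp(-r/M').$$

*Proof.* Regard vectors in $\mathbb C^N$ as linear forms in $s_1,\dots,s_N$. Then
$$Z(G_r)=\Big\{(z_a,z_a')_{a\le r}\in(\mathbb C^N)^{2r}:\ \sum_az_a^{k-1}z_a'=0\ \text{ in }\operatorname{Sym}^k\mathbb C^N\Big\}.$$

We first show that, for any subspace $U\subseteq\operatorname{Sym}^k\mathbb C^N$, the cone $\{(z,z'):z^{k-1}z'\in U\}$ has codimension
$$b\ \ge\ (M-\dim U)/M'.\tag{6}$$
This is clear if $b\ge N$, because $M\le NM'$. Otherwise, intersect the cone with the diagonal $z'=z$. By (F1), the set $Y=\{z:z^k\in U\}$ has dimension at least $N-b$. By Noether normalization, some linear map sends $Y$ onto $\mathbb C^{N-b}$. Its $k$th symmetric power sends $U$ onto $\operatorname{Sym}^k\mathbb C^{N-b}$, because that space is spanned by $k$th powers. At most $bM'$ monomials of degree $k$ involve one of $b$ given variables. Hence $\dim U\ge M-bM'$, which is (6).

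Now write $c_r=c(G_r)$, with $c_0=0$. For $z=(z_1,\dots,z_r)$, put $U_z=\sum_{a\le r}z_a^{k-1}\,\mathbb C^N$, and let $\Sigma_j=\{z:\dim U_z=j\}$. The equation of $Z(G_r)$ is linear in $z'$, with image $U_z$. Therefore
$$c_r=\min_jt_j,\qquad t_j=j+\operatorname{codim}\Sigma_j,$$
where $j$ ranges over the nonempty strata.

Consider the points of $Z(G_{r+1})$ with $(z_1,\dots,z_r)\in\Sigma_j$. They satisfy $z_{r+1}^{k-1}z_{r+1}'\in U_z$. Once this last pair is fixed, $(z_1',\dots,z_r')$ lies in an affine subspace of codimension $j$. By (6), these points have codimension at least
$$t_j+\frac{M-j}{M'}\ \ge\ t_j+\frac{M-t_j}{M'}\ \ge\ c_r+\frac{M-c_r}{M'}.$$
Thus $M-c_{r+1}\le(1-1/M')(M-c_r)$, and the lemma follows by induction. ∎

The next lemma uses quadratic weights to isolate a diagonal, a device due to Strassen [17]. Let $V(\gamma)$ be the product of the numbers $\gamma_i+1$, with one largest factor omitted.

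**Lemma 4.5.** *If $d\ge2kn(n+1)$, then for every $\gamma$,*
$$M-c(\psi_\gamma)\ \le\ M\exp\left(-\frac{V(\gamma)}{B^nM'}\right).$$

*Proof.* Permute the variables so that $\gamma_0$ is largest, and set $x_0=1$. Write $\beta=(\gamma_1,\dots,\gamma_n)$, so that $|\beta|\le nkd/(n+1)$. The form $T=T_{\psi_\gamma}$ sends $g\in\mathcal P_d$ to the coefficient of $x^\beta$ in $g^k$.

If $\beta=0$, then $T(g)=g(0)^k$ and $c(T)=N\ge M/M'$. Since $V(\gamma)=1$, the bound holds. Assume now that $\beta\ne0$.

Let $\mathcal A$ be the set of integer vectors $\alpha$ with $\alpha_i=0$ when $\beta_i=0$, and otherwise
$$\alpha_i=\lceil\beta_i/k\rceil-1-j_i\quad\text{for some integer }0\le j_i\le\beta_i/B.$$
These entries are nonnegative, because $j_i<\beta_i/k$. As $B$ is an integer,
$$r:=\#\mathcal A=\prod_{i=1}^n\big(\lfloor\beta_i/B\rfloor+1\big)\ \ge\ V(\gamma)/B^n.$$
Every $\alpha\in\mathcal A$ satisfies $|\beta|/k-n-|\beta|/B\le|\alpha|<|\beta|/k$. Its partner $\alpha'=\beta-(k-1)\alpha$ has nonnegative entries, and
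$$\frac{|\beta|}k<|\alpha'|\le\frac{|\beta|}{k}+k\Big(n+\frac{|\beta|}{B}\Big)\le\frac{nd}{n+1}+kn+\frac{d}{2(n+1)}\le d.$$
So the $x^\alpha$ and the $x^{\alpha'}$ are $2r$ distinct monomials in $\mathcal P_d$.

For nonzero $\varepsilon$ and $\eta$, restrict $T$ to the span of these monomials, using the coordinates
$$g=\sum_{\alpha\in\mathcal A}\Big(\varepsilon^{\|\alpha\|^2}y_\alpha\,x^\alpha+\eta\,\varepsilon^{-(k-1)\|\alpha\|^2}y_\alpha'\,x^{\alpha'}\Big),$$
where $\|\cdot\|$ is the Euclidean norm. The resulting form has no term of order zero in $\eta$, since any $k$ elements of $\mathcal A$ have total degree less than $|\beta|$. Dividing by $k\eta$ and letting $\eta\to0$ leaves
$$\sum_{\alpha\in\mathcal A}\ \sum_{\alpha^{(1)}+\dots+\alpha^{(k-1)}=(k-1)\alpha}\varepsilon^{\sum_i\|\alpha^{(i)}-\alpha\|^2}\;y_{\alpha^{(1)}}\cdots y_{\alpha^{(k-1)}}\,y_\alpha',$$
with all $\alpha^{(i)}\in\mathcal A$. As $\varepsilon\to0$, this tends to $G_r$. By (F1) and (F2), $c(T)\ge c(G_r)$. Lemma 4.4 completes the proof. ∎

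*Proof of Theorem 4.2.* Let $0\le t\le M-1$, and suppose that $c(\psi_\gamma)\le t$. The function $t\mapsto\ln\frac M{M-t}$ is convex and vanishes at zero. Lemma 4.5 therefore gives
$$V(\gamma)\ \le\ B^nM'\ln\frac{M}{M-t}\ \le\ B^nM'\,\frac{t\ln M}{M-1}\ \le\ 2k^2B^n\,\frac{\ln N}{N}\,t.$$
In the last step we used $M'\le kM/N$, $M\le2(M-1)$ and $M\le N^k$.

For any $w\ge0$, the number of $\gamma$ with $V(\gamma)\le w$ is at most
$$(n+1)\sum_{0\le\beta_1,\dots,\beta_{n-1}\le kd}\frac{w}{(\beta_1+1)\cdots(\beta_{n-1}+1)}\ \le\ (n+1)\big(1+\ln(kd+1)\big)^{n-1}w.$$
Here $n+1$ counts the possible positions of the largest coordinate, and each summand bounds the number of choices of $\beta_n$. By (5), at most $t$ exponents $\gamma$ have $c(\psi_\gamma)\le t$.

Let $X_t=\{\psi:c(\psi)=t\}$, for $t=0,\dots,M$. For $t<M$, Lemma 4.3 gives $\dim X_t\le t$, so $t+\operatorname{codim}X_t\ge p_{kd}$. For $t=M$, the same sum is at least $M$. Lemma 4.1 now gives $R\ge\min\{M,p_{kd}\}$. ∎

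### 4.4 From Products to Networks

In (2), each eigenvalue is shared by all $m$ outputs. The next lemma shows that this sharing creates no avoidable linear relations. A related full-rank argument, for frozen linear layers, appears in [18].

We use Rado's theorem [19] in its deficiency form. Given finite-dimensional subspaces $W_1,\dots,W_M$ of a vector space, the largest dimension spanned by vectors $w_1\in W_1,\dots,w_M\in W_M$ is
$$\min_{E\subseteq\{1,\dots,M\}}\Big(M-\#E+\dim\sum_{i\in E}W_i\Big).\tag{7}$$

**Lemma 4.6.** *There are real polynomials $h_1,\dots,h_N\in\mathcal P_d$ and vectors $\phi_I\in\mathbb R^m$ such that the maps $h_I\phi_I$, $|I|=k$, span a space of dimension $\min\{M,mR\}$.*

*Proof.* Fix a set $E$ of multisets of size $k$. We claim that a generic tuple $h$ satisfies
$$\dim\operatorname{span}\{h_I:I\in E\}\ \ge\ \frac RM\,\#E.\tag{8}$$
This is a Zariski open condition, so one complex example suffices.

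Take a tuple $g$ whose product map $\mu:\operatorname{Sym}^k\mathbb C^N\to\mathcal P_{kd}$ has rank $R$. Let $\Pi$ be the orthogonal projection onto $(\ker\mu)^\perp$, and let $\Pi_E$ be the one onto the span of the monomials in $E$. A unitary change of basis of the tuple replaces $\mu$ by $\mu Q$, where $Q$ is the induced unitary operator on $\operatorname{Sym}^k\mathbb C^N$. The dimension in (8) becomes
$$\operatorname{rank}(\Pi Q\Pi_E)\ \ge\ \operatorname{tr}(\Pi Q\Pi_EQ^*).$$
The representation $\operatorname{Sym}^k\mathbb C^N$ is irreducible. By Schur's lemma, the mean of this trace over the unitary group is $R\,\#E/M$. This proves the claim.

Choose a real tuple $h$ that satisfies (8) for every $E$, and apply (7) to the subspaces $W_I=h_I\,\mathbb R^m$. Each term of the minimum is at least
$$\Big(1-\frac{\#E}{M}\Big)M+\frac{\#E}{M}\,mR\ \ge\ \min\{M,mR\}.$$
The reverse inequality for the dimension is immediate. ∎

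Let $\nu(d)$ be the least $N$ with $R(n,d,k,N)=p_{kd}$. Taking all monomials shows that $\nu(d)\le p_d$. If maximal rank holds for every $N$, then $\nu(d)$ is the least $N$ with $\binom{N+k-1}k\ge p_{kd}$.

**Lemma 4.7.** *Let $L\ge2$, $N=N_{L-1}$ and $d=k^{L-1}$. Suppose that $N_\ell\ge\nu(k^\ell)$ for $1\le\ell\le L-2$. Then, almost surely,*
$$\dim\mathcal H=\min\{M,\ m\,R(n,d,k,N)\}.$$

*Proof.* The effective weights of the hidden layers are $b_a$, $w_{ai}$ and $(\lambda_I^{\rm(in)}-\lambda_a^{\rm(out)})\phi_{aI}$. The eigenvalue differences are nonzero, so these weights and the last-layer vectors $\phi_I$ have a joint density. By (2), $\dim\mathcal H$ is the rank of a matrix whose entries are polynomials in these variables. The rank never exceeds the stated value. A nonzero minor vanishes only on a null set, so it suffices to attain that value once.

By choosing its weights, we can make the first hidden layer compute any tuple in $\mathcal P_k$. Suppose that layer $\ell\le L-2$ can compute any tuple in $\mathcal P_{k^\ell}$. Since $N_\ell\ge\nu(k^\ell)$, we may choose a tuple whose $k$-fold products span $\mathcal P_{k^{\ell+1}}$. Then layer $\ell+1$ can compute any tuple in $\mathcal P_{k^{\ell+1}}$. By induction, the last hidden layer can compute the tuple of Lemma 4.6. Taking the $\phi_I$ from that lemma attains the stated rank. ∎

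*Proof of Theorem 2.1.* The necessity of (3) follows from (2). Assume that (3) holds. By Theorem 2.3, maximal rank holds for $d=k^{L-1}$, provided $L_0$ is large in case (ii). Hence $R=p_D$. Lemma 4.7 gives $\dim\mathcal H=mp_D$, once we check that $N\ge\nu(k^\ell)$ for $1\le\ell\le L-2$.

Whenever Theorem 2.3(a) or (b) applies to the degree $k^\ell$, this follows from $M\ge p_D\ge p_{k^{\ell+1}}$.

In case (i), only $\ell=1$ remains. We have $p_2^2\le6p_4$, and $p_8/p_4\ge495/70>6$ for $n\ge4$. Thus $\binom{p_2+1}2\le p_2^2<p_8\le\binom{N+1}2$, which gives $N>p_2\ge\nu(2)$.

In case (ii), the remaining degrees are below $d_0(n,k)$, so the corresponding values of $\nu$ are bounded in terms of $n$ and $k$. By (3), $N$ tends to infinity with $L$. Increasing $L_0$ completes the proof. ∎

## Appendix A: Proof of Theorem 2.3

We use two monotonicity properties. If the products of a tuple span $\mathcal P_{kd}$, they still do after we add polynomials to the tuple. If they are independent, they remain so after we remove polynomials from it.

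**(a)** The ratio
$$\frac{p_d^2}{p_{2d}}=\prod_{i=1}^n\left(1+\frac{d^2}{i(2d+i)}\right)$$
increases with $n$ and with $d$. At $n=d=4$ it equals $4900/495>9$. Since also $p_d\ge70$, we get $p_d(p_d-2)\ge\frac{34}{35}p_d^2>8p_{2d}$.

Let $N_*=\lfloor(p_d-1)/2\rfloor$. Then $\binom{N_*+1}2\ge p_d(p_d-2)/8>p_{2d}$. Theorem 4.1 covers every $N\le N_*$, and it shows that the products span at $N_*$. They therefore span for every larger $N$.

**(b)** The case $k=1$ is trivial. Fix $n$ and $k\ge2$, and let $N_*\ge3$ be the least solution of the second inequality in (5). For large $d$, Theorem 4.2 covers every $N\ge N_*$. The number $N_*$ is bounded by a power of $\ln d$, so $\binom{N_*+k-1}k\le p_{kd}$ for large $d$. The products are then independent at $N_*$, and hence for every smaller $N$.

**(c)** Fix $n$ and put $k_1=\lceil\ln d\rceil$. For $2\le k\le k_1$, the right-hand side of the second inequality in (5) is $O_n\big((\ln d)^{3n+1}\big)$. For large $d$, Theorem 4.2 thus applies to all these $k$ and all $N\ge(\ln d)^{3n+2}$. Moreover, for large $d$,
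$$\binom{N+k_1-1}{k_1}\ge(N/k_1)^{k_1}\ge d^{\,\ln(N/k_1)}\ge(k_1d+1)^n\ge p_{k_1d}.$$
So the span $W$ of a generic tuple satisfies $W^{k_1}=\mathcal P_{k_1d}$. Finally, $W^k=\mathcal P_{kd}$ implies
$$W^{k+1}=W\,\mathcal P_{(k-1)d}\,\mathcal P_d\ \supseteq\ W^k\,\mathcal P_d=\mathcal P_{(k+1)d}.$$
Hence the products span for every $k\ge k_1$. ∎

## Appendix B: Neuron Counts and Proof of Theorem 2.2

**(a)** Take $N_1=p_2$ and $N_\ell=\nu(2^\ell)$ for $2\le\ell\le L-2$. Let $N_{L-1}$ be the least solution of (3). By Lemma 4.7 and Theorem 2.3(a), the network is almost surely fully expressive. Also $N_{L-1}\le\sqrt{2mp_D}+1$.

Put $N_0=n$. For $0\le\ell\le L-2$ we have $N_\ell\le3\sqrt{p_{2^{\ell+1}}}$. This follows from $n^2\le2p_2$, from $p_2^2\le6p_4$, and from $\nu(d)\le\sqrt{2p_{2d}}+1$ for $d\ge4$.

The ratio $p_{2d}/p_d=\prod_{i=1}^n\frac{2d+i}{d+i}$ increases with $d$. It equals $(n+2)/2\ge3$ at $d=1$, and it is at least $(1+n/8)^4$ at $d=4$. Hence
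$$\sum_{\ell=0}^{L-2}N_\ell\ \le\ \frac{3\sqrt{p_{D/2}}}{1-3^{-1/2}}\ \le\ \frac{8\sqrt{p_D}}{(1+n/8)^2}.$$
Adding the last hidden layer and the $m$ outputs gives the bound.

**(b), (c)** Choose $p_D$ points of $[0,1]^n$ at which evaluation is an isomorphism from $\mathcal P_D$ to $\mathbb R^{p_D}$. The outputs of the network at these points are a semialgebraic function of its parameters. By assumption, its image is dense in $\mathbb R^{mp_D}$. A semialgebraic map cannot increase dimension, and neither can taking the closure of a semialgebraic set. So there are at least $mp_D$ parameters.

Let the layers have widths $N_0,N_1,\dots$, with sum $S$. A spectral layer has $N_\ell(N_{\ell-1}+1)$ affine weights and $\binom{N_{\ell-1}+1}2+N_\ell$ eigenvalues. The total is at most
$$\frac12\sum_\ell N_\ell^2+\sum_\ell N_{\ell-1}N_\ell+\frac52S\ \le\ \frac12(S+3)^2,$$
which proves (b).

For a perceptron, $\sum_\ell N_{\ell-1}N_\ell$ is at most the total width of the even layers times that of the odd layers. This is at most $S^2/4$. With the biases, there are at most $(S+2)^2/4$ parameters, which proves (c). ∎
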